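\documentclass[aps,pre,onecolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\G}{\boldsymbol G}
\newcommand{\kk}{\mathbf k}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Keeping the Right Edges: Sparsifying a Multilayer Graph Before Its Layer Aggregation Is Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semi-supervised learning on a multilayer graph can be carried out by merging the layers with a weighted generalized mean, whose exponent $\alpha$ and weights $\bb$ are tuned on the known labels. Every choice of these parameters produces a different graph. We ask how many edges must be kept, before the parameters are known, in order to reproduce Label Propagation for all of them. For $N$ nodes, $K$ layers, fixed accuracy and fixed $\alpha>0$, we show that the worst-case answer is $\min\{N^2,NK^{\max\{1,1/(2\alpha)\}}\}$, up to powers of $\log N$. One reweighted subgraph of this size serves all weights and all larger exponents at once. Thus the cost is linear in the number of layers exactly when $\alpha\ge1/2$. For $\alpha\le0$, which includes the geometric and harmonic means, there is a complete graph with two layers from which no edge can be removed. We also give a one-shot sampling rule that succeeds for each fixed choice of parameters, and whose size is optimal in $N$, $K$ and the accuracy up to a single logarithm.
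\end{abstract}

\maketitle

\section{Introduction}

Graph-based semi-supervised learning extends a few known labels to all the nodes of a graph by solving a linear system in its Laplacian \cite{zhou}. When the nodes are linked by several types of relation, the data form a multilayer graph, and one has to decide how the layers enter this system. Venturini, Cristofari, Rinaldi and Tudisco \cite{vcrt} let the labels decide. They merge the layers entrywise with a weighted generalized mean, and they tune its exponent $\alpha$ and its weights $\bb$ by bilevel optimization. Each evaluation of their objective builds a new graph and runs Label Propagation on it.

The cost estimate in \cite{vcrt} is linear in the number $N$ of nodes under the assumption that the graph is sparse. For a single graph this assumption is mild, since every Laplacian is well approximated by that of a reweighted subgraph with $O(N)$ edges \cite{st,ss,bss}. In the multilayer case, however, the graph to be approximated is itself the output of the learning process. A reduction of the data made beforehand has to remain valid along any path that the optimizer may take.

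It is tempting to sparsify the $K$ layers one by one, keeping $O(KN)$ edges. This works for linear aggregation. When $\alpha$ is small, though, the mean favors edges on which many layers agree. An edge can then be negligible in every individual layer and still carry much of the degree of its endpoints after aggregation.

In this work, we determine how many edges are needed, up to logarithmic factors, for every real exponent. There are three regimes, shown in Table~\ref{tab}. The upper bounds do not depend on the range of the edge weights. The lower bounds hold even if the reduced graph may have new edges and arbitrary new weights.

\begin{table}[h]
\caption{Worst-case number of edges needed to reproduce Label Propagation for all $\bb$, at fixed small accuracy and up to powers of $\log N$. Each entry is capped at $\binom N2$.}
\label{tab}
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c}
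\toprule
$\alpha\le0$ & $0<\alpha<1/2$ & $\alpha\ge1/2$\\
(harmonic, geometric) & & (arithmetic, maximum)\\
\midrule
$\binom N2$, already for $K=2$ & $NK^{1/(2\alpha)}$ & $NK$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work on Sparsification}

Many techniques simplify multilayer networks by merging layers or filtering edges; see the survey \cite{survey} and the recent empirical study \cite{sorb}. To our knowledge, a guarantee over all generalized mean aggregations has not been considered. Our means are entrywise, as in \cite{vcrt}, and differ from the matrix means of \cite{mercado}.

For some individual exponents, the right upper bound follows from general theorems, with a better dependence on the accuracy $\eps$ than in our uniform result. For $\alpha=1$, the theorem of de Carli Silva, Harvey and Sato \cite{dhs}, applied to block-diagonal matrices, gives $O(KN/\eps^2)$ edges. For $\alpha=1/(2j)$ with $j$ an integer, lifting to $j$-th tensor powers and applying \cite{bss} gives $O(K^jN/\eps^2)$.

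The closest work is that of Jambulapati, Lee, Liu and Sidford \cite{jlls} and of Manoj and Ovsiankin \cite{mo}. The aggregated quadratic form can be written as a sum of squared $\ell_{2\alpha}$ norms on $\R^{KN}$, so their results give about $KN$ edges for each fixed $\alpha\ge1$. For $1/2<\alpha<1$, Theorems 1.3 and 1.7 of \cite{jlls} give only $NK^{1/\alpha}$ and $(NK)^{3/2}$. For $\alpha<1/2$ these expressions are no longer norms, and the theorems do not apply. We obtain the sharp power of $K$ for all the remaining exponents, with one subgraph for a whole interval of them.

Our power of $K$ is the one in the bound $d^{\max\{1,p/2\}}$ for $d$-dimensional subspaces of $L_p$ \cite{blm,lww}, with $p=1/\alpha$. Applying that theory in dimension $KN$ controls only the cuts, and for $p>2$ it costs $(KN)^{p/2}$ edges. We show that the number of nodes enters linearly, even for the full quadratic form.

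Several tools are borrowed. Sampling by worst-case contribution follows \cite{ss,ls}, and repeated halving with random signs follows \cite{tal}. The determinant maximization used for the maximum comes from hypergraph sparsification \cite{lee,jls}. The passage from signed sums to covering numbers through \cite{abch} appears in \cite{sst}. We also use Maurey's sampling argument \cite{pisier}, max-stability as in \cite{andoni}, and the designs of \cite{nw}, which play the role of the nearly orthogonal families in \cite{lww}.

\section{Keeping the Most Relevant Edges}

\subsection*{Problem Set-up}

Let $\G$ be a multiplex with $N\ge2$ nodes and $K$ undirected layers with nonnegative weights. Its \emph{edges} are the pairs of nodes joined in at least one layer. They form a set $E$ of size $m$. We write $a_{ek}$ for the weight of $e$ in layer $k$, and $v_e\in\R^N$ for the signed incidence vector of $e$. For $\bb$ in the unit simplex, the model of \cite{vcrt} uses the weights and the Laplacian
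\begin{equation}\label{mean}
w_e(\alpha,\bb)=\Big(\sum_{k=1}^K\beta_ka_{ek}^\alpha\Big)^{1/\alpha},
\qquad
L(\alpha,\bb)=\sum_{e\in E}w_e(\alpha,\bb)\,v_ev_e^\top ,
\end{equation}
where $\alpha=0$ and $\alpha=\infty$ are understood as limits. Given a label matrix $Y$ and $\lambda>0$, Label Propagation returns the scores $(I+\lambda L(\alpha,\bb))^{-1}Y$.

A \emph{reweighting} $\widetilde\G$ of $\G$ has weights $s_ea_{ek}$, for some factors $s_e\ge0$ common to all the layers. Its aggregated weights are $s_ew_e(\alpha,\bb)$. We look for a reweighting with few edges whose Laplacians satisfy
\begin{equation}\label{spec}
(1-\eps)L(\alpha,\bb)\preceq\widetilde L(\alpha,\bb)\preceq(1+\eps)L(\alpha,\bb).
\end{equation}
Inversion reverses the semidefinite order, and $|(1+(1\pm\eps)t)^{-1}-(1+t)^{-1}|\le\eps$ for $t\ge0$. Hence \eqref{spec} implies, for every $\lambda>0$, the spectral norm bound
\begin{equation}\label{res}
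\big\|(I+\lambda\widetilde L(\alpha,\bb))^{-1}-(I+\lambda L(\alpha,\bb))^{-1}\big\|\le\eps .
\end{equation}
In particular, the scores change by at most $\eps\|Y\|_F$ in Frobenius norm, whatever the labels are. We prove upper bounds for \eqref{spec} and lower bounds for the weaker requirement \eqref{res}.

\subsection*{The Three Regimes}

Our main result is the following.

\begin{theorem}\label{main}
Fix $\alpha_0>0$ and let $\gamma=\max\{1,1/(2\alpha_0)\}$. There is a constant $C_0$, depending only on $\gamma$, such that for every $\eps\in(0,1/2]$ every multiplex has a reweighting with at most
\[
NK^{\gamma}\,(\eps^{-1}\log 2N)^{C_0}
\]
edges that satisfies \eqref{spec} simultaneously for all $\alpha\in[\alpha_0,\infty]$ and all $\bb$.
\end{theorem}

The construction is described in Section~\ref{algo} and analyzed in Appendix~\ref{appB}. The powers of $N$ and $K$ cannot be improved, even if the exponent is known in advance.

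\begin{theorem}\label{lower}
Fix a real $\alpha>0$ and let $\gamma=\max\{1,1/(2\alpha)\}$. There is $c>0$, depending only on $\alpha$, with the following property. For all $N$, $K$ and $0<\eps\le1/100$, there is a multiplex $\G$, with all nonzero weights equal, such that every multiplex $\widetilde\G$ satisfying \eqref{res} for $\lambda=1$ and all $\bb$ has at least
\[
c\,\min\{N^2,\;NK^\gamma/\eps^2\}
\]
edges. The same bound holds for the expected number of edges of a random $\widetilde\G$ that satisfies this inequality with probability at least $1/2$ for each fixed $\bb$.
\end{theorem}

At $\alpha=0$, sparsification stops being possible.

\begin{theorem}\label{neg}
For every $N$ there is a two-layer multiplex on the complete graph such that, for every real $\alpha\le0$, any multiplex satisfying \eqref{res} with $\eps=1/100$ for all $\bb$ and $\lambda$ has all $\binom N2$ edges. There is also such an example with $O(\log N)$ layers and weights in $\{1,N^{-4}\}$, for which $\lambda=1$ suffices.
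\end{theorem}

Both lower bounds are proved in Appendix~\ref{appC}.

\section{Sampling with Parameter-Free Scores}\label{algo}

Fix $\alpha_0$ and $\gamma$ as in Theorem~\ref{main}. We first assign to each edge a score that does not depend on $\alpha$ or $\bb$.

Let $P$ be the orthogonal projector of $\R^E$ onto the span of the vectors $(\sqrt{a_{ek}}\,v_e^\top x)_{e\in E}$, with $k\in[K]$ and $x\in\R^N$. For a tuple of layers $\kk=(k_1,\dots,k_n)$, let $P^{\kk}$ be the orthogonal projector onto the space of vectors $\big((a_{ek_1}\cdots a_{ek_n})^{1/(2n)}v_e^\top x\big)_{e\in E}$. Thus $P^\kk_{ee}$ is the weight of $e$ times its effective resistance in the geometric mean of these layers. Set
\[
t_e=K^{\gamma-1}P_{ee}+\sum_{n=2}^{\lceil\gamma\rceil}K^{\gamma-n}\sum_{\kk\in[K]^n}P^{\kk}_{ee}.
\]
Since $P$ has rank at most $KN$ and each $P^\kk$ has rank at most $N$,
\begin{equation}\label{total}
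\sum_et_e\le\lceil\gamma\rceil NK^\gamma .
\end{equation}

\subsection{One-Shot Sampling}

These scores bound the relative contribution of an edge for all parameters.

\begin{lemma}\label{sens}
For all $e\in E$, $\alpha\ge1/(2\gamma)$, $\bb$ and $x\in\R^N$,
\[
w_e(\alpha,\bb)(v_e^\top x)^2\le4^{\lceil\gamma\rceil}\,t_e\;x^\top L(\alpha,\bb)x .
\]
\end{lemma}

The idea is to split the sum in \eqref{mean} according to whether a layer supplies at least a fraction $K^{-1/2}$ of it. The large terms are controlled by $P$. If the small terms dominate, then the edge is important in the geometric means of many tuples of layers, and this pays for the factor $K^{\gamma-n}$.

\begin{theorem}\label{each}
Let $\eps,\delta\in(0,1/2]$. Keep each edge independently with probability
\[
p_e=\min\{1,\;3\cdot4^{\lceil\gamma\rceil}t_e\,\eps^{-2}\log(2N/\delta)\},
\]
and give the kept edges the factor $s_e=1/p_e$. The expected number of edges is $O_\gamma(NK^\gamma\eps^{-2}\log(2N/\delta))$. For each fixed $\alpha\ge\alpha_0$ and $\bb$, inequality \eqref{spec} holds with probability at least $1-\delta$.
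\end{theorem}

The proofs are in Appendix~\ref{appA}. By Theorem~\ref{lower}, for constant $\delta$ and $\eps\le1/100$ the size of this sample is optimal in the worst case up to a factor $O_\gamma(\log N)$.

\subsection{A Guarantee for All Parameters}

A union bound over a net of the simplex would make Theorem~\ref{each} uniform, but it would cost another factor $K$. To avoid this loss we remove edges gradually, using one more score for the large exponents.

Given probability vectors $\omega_e$ on $[K]$, let $Q_k=\sum_e\omega_{ek}a_{ek}v_ev_e^\top$. Choose the $\omega_e$ to maximize $\prod_k\det Q_k$, where the $k$-th determinant is taken on the range of the Laplacian of layer $k$. Set
\[
t'_e=\max_k\,a_{ek}\,v_e^\top Q_k^+v_e .
\]

\medskip
\noindent\textbf{Algorithm 1.} While $m>NK^\gamma(\eps^{-1}\log2N)^{C_0}$, repeat the following round.
\begin{enumerate}
\item Compute $t_e+t'_e$ for the current multiplex, and let $E_0$ consist of the $\lceil m/2\rceil$ edges with the smallest values.
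\item Draw independent uniform signs $\xi_e$, $e\in E_0$. If more than half are positive, reverse them all.
\item Delete the edges with $\xi_e=-1$, and double in every layer those with $\xi_e=1$.
\end{enumerate}

We prove that the output satisfies Theorem~\ref{main} with probability at least $1/2$. The main point is that edges with small scores cannot each draw their weight from layers of their own. They must share layers, and so the part of $\bb$ that matters to them has a short description (Lemma~\ref{dict}).

\section{Conclusion}

We determined, up to logarithmic factors, how far a multiplex can be sparsified before its generalized mean aggregation is learned. If the search in \cite{vcrt} is limited to $\alpha\ge1/2$, about $KN$ edges suffice for the whole optimization. Smaller positive exponents cost $NK^{1/(2\alpha)}$ edges, and nonpositive ones may require the entire input.

By \eqref{res}, any validation loss that is Lipschitz in the scores is approximated uniformly over the parameters. For the cross-entropy, this requires the relevant scores to stay away from the singularities of the loss. We have not optimized $C_0$ or the running time of the construction. Whether the uniform guarantee can always be achieved with the factor $\eps^{-2}$ of Theorem~\ref{each} remains open.

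\appendix

\section{Proof of Lemma~\ref{sens} and Theorem~\ref{each}}\label{appA}

The following notation is also used in Appendix~\ref{appB}. By homogeneity we may allow any $\bb\ge0$. For finite $\alpha\ge1/(2\gamma)$ and $x\in\R^N$, put
\[
r=\frac1{2\alpha}\le\gamma,\quad b_{ek}=a_{ek}^\alpha,\quad u_e=\sum_k\beta_kb_{ek},\quad
\pi_{ek}=\frac{\beta_kb_{ek}}{u_e},\quad z_e=u_e^r\,v_e^\top x,\quad F_e=z_e^2,
\]
with $\pi_{ek}=0$ if $u_e=0$. Then $F_e=w_e(\alpha,\bb)(v_e^\top x)^2$, and $\pi_{ek}$ is the share of layer $k$ in $u_e$. We write $\pi_e(B)=\sum_{k\in B}\pi_{ek}$ and $\pi_{e\kk}=\prod_i\pi_{ek_i}$.

Since $z_e\pi_{ek}^r=\beta_k^r\sqrt{a_{ek}}\,v_e^\top x$, the vector $(z_e\pi_{ek}^r)_e$ lies in the range of $P$. In the same way, $(z_e\pi_{e\kk}^{r/n})_e$ lies in the range of $P^\kk$ for $\kk\in[K]^n$. Therefore
\begin{equation}\label{id}
z_e\pi_{ek}^r=\sum_fP_{ef}\,z_f\pi_{fk}^r,
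\qquad
z_e\pi_{e\kk}^{r/n}=\sum_fP^\kk_{ef}\,z_f\pi_{f\kk}^{r/n}.
\end{equation}
We always take $n=\lceil r\rceil$. If $r>1$, then $r\le n\le2r$, and so
\begin{equation}\label{mass}
\sum_k\pi_{fk}^r\le1,\qquad\sum_{\kk\in[K]^n}\pi_{f\kk}^{2r/n}\le1 .
\end{equation}
Recall also that $\sum_fP_{ef}^2=P_{ee}$, and likewise for $P^\kk$.

\begin{proof}[Proof of Lemma~\ref{sens}]
We may assume $F_e>0$ and $\sum_fF_f=1$.

Let $r\le1$. Multiply the first identity in \eqref{id} by $\pi_{ek}^{1-r}$ and sum over $k$. H\"older's inequality gives $\sum_k\pi_{ek}^{1-r}\pi_{fk}^r\le1$. Thus $|z_e|\le\sum_f|P_{ef}z_f|$, and $F_e\le P_{ee}\le t_e$ by Cauchy--Schwarz. The case $\alpha=\infty$ follows in the limit.

Let $r>1$, $H=\{k:\pi_{ek}\ge K^{-1/2}\}$ and $h=\pi_e(H)$. Form the same sum over $k\in H$ only. There $\pi_{ek}^{1-r}\le K^{(r-1)/2}$, so \eqref{mass} gives
\[
h^2F_e\le K^{r-1}P_{ee}\le t_e .
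\]
Next, multiply the second identity by $\pi_{e\kk}^{1-r/n}$ and sum over $\kk\in([K]\setminus H)^n$, where this factor is at most $K^{(r-n)/2}$. The left side becomes $(1-h)^nz_e$. Cauchy--Schwarz over the pairs $(f,\kk)$ and \eqref{mass} give
\[
(1-h)^{2n}F_e\le K^{r-n}\sum_\kk P^\kk_{ee}\le t_e .
\]
One of $h$ and $1-h$ is at least $1/2$, so $F_e\le4^nt_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{each}]
The size bound follows from \eqref{total}. We use the matrix Chernoff inequality \cite{tropp}: if independent positive semidefinite matrices of order at most $N$ have norm at most $R$, and their expectations sum to $I$, then their sum is within $\eps$ of $I$ except with probability $2Ne^{-\eps^2/(3R)}$.

Apply it, on the range of $L=L(\alpha,\bb)$, to the matrices $s_ew_eL^{+/2}v_ev_e^\top L^{+/2}$. By Lemma~\ref{sens}, those with $p_e<1$ have norm at most $R=\eps^2/(3\log(2N/\delta))$. Those with $p_e=1$ are deterministic and can be split into pieces of norm at most $R$.
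\end{proof}

\section{Proof of Theorem~\ref{main}}\label{appB}

We may assume $K\le N$, since otherwise no edge needs to be removed. Let $\eta\le1/100$ be positive and sufficiently small in terms of $\gamma$, and let $\Lambda=\eta^{-1}\log2N$. The letter $C$ denotes constants that depend only on $\gamma$, and $A\lesssim B$ means $A\le\Lambda^CB$. We analyze one round of Algorithm~1 and iterate at the end.

\subsection{Preliminaries}

The maximum defining the $Q_k$ is positive, as uniform $\omega_e$ show. Hence $Q_k$ has the same range as the Laplacian of layer $k$. The derivative of $\sum_k\log\det Q_k$ with respect to $\omega_{ek}$ is $a_{ek}v_e^\top Q_k^+v_e$. By optimality, it equals $t'_e$ whenever $\omega_{ek}>0$. Thus
\[
\sum_et'_e=\sum_k\operatorname{Tr}(Q_k^+Q_k)\le KN .
\]
Put $\tau=2\cdot4^{\lceil\gamma\rceil}(\lceil\gamma\rceil+1)NK^\gamma/m$, and assume $\tau\le1$. By \eqref{total} and the choice of $E_0$,
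\begin{equation}\label{small}
4^{\lceil\gamma\rceil}(t_e+t'_e)\le\tau\qquad(e\in E_0).
\end{equation}

For $r\in[1/2,\gamma]$, a \emph{load of type $r$} is a vector $F$ as in Appendix~\ref{appA}, together with the pair $(\bb,x)$ defining it, such that $\sum_eF_e\le1$. A \emph{load of maximum type} is a vector $F_e=\max_kc_ka_{ek}(v_e^\top x)^2$, with $c\in\R^K$ nonnegative, such that $\sum_eF_e\le1$.

For a load of maximum type, let $\bar x\in\R^{KN}$ have blocks $\sqrt{c_k}\,Q_k^{1/2}x$. Let $\psi_{ek}\in\R^{KN}$ have $k$-th block $\sqrt{a_{ek}}\,Q_k^{+/2}v_e$ and all other blocks zero. Then
\begin{equation}\label{maxtype}
F_e=\max_k\ip{\bar x}{\psi_{ek}}^2,\qquad\|\bar x\|^2\le\sum_eF_e\le1,\qquad\|\psi_{ek}\|^2\le t'_e .
\end{equation}
By Lemma~\ref{sens}, \eqref{small} and \eqref{maxtype}, loads of every type satisfy $F_e\le\tau$ on $E_0$.

Below, a $\delta$-net of a set is a finite set that approximates each of its points within $\delta$ in the maximum norm.

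\begin{lemma}\label{net}
Let $\mathcal Z\subseteq[-B,B]^I$, with $I$ finite and $0<\delta\le1\le B$. Suppose that for each $W\subseteq I$ there are signs $\xi_i$ such that $|\sum_{i\in W}\xi_iz_i|\le\sigma\sqrt{|W|}$ for all $z\in\mathcal Z$. Then $\mathcal Z$ has a $\delta$-net whose size has logarithm $O\big((1+\sigma^2/\delta^2)\log^2(2|I|B/\delta)\big)$.
\end{lemma}

\begin{proof}
Call $W$ shattered if there is $y\in\R^W$ such that, for every sign vector $\xi$, some $z\in\mathcal Z$ has $\xi_i(z_i-y_i)\ge\delta/4$ for all $i\in W$. The covering lemma of \cite{abch} states that, if shattered sets have at most $d$ elements, there is a $\delta$-net whose size has logarithm $O((1+d)\log^2(2|I|B/\delta))$. For a shattered $W$, apply the definition to the given signs and to their opposites, and subtract. This gives $\delta|W|/2\le2\sigma\sqrt{|W|}$, so $|W|\le16\sigma^2/\delta^2$.
\end{proof}

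\subsection{A Short Description of the Layer Shares}

Fix a threshold $\theta\in[\eta/m,\tau]$ and put
\[
D=\tau^{1/(2\gamma)}/\theta,\qquad\text{so that}\qquad1\le\tau/\theta\le D\le m/\eta .
\]
For a load $F$, let $U=\{e\in E_0:F_e\ge\theta\}$. This set can have up to $1/\theta$ elements, which is much more than $D$ when $\tau$ is small.

\begin{lemma}\label{dict}
Fix $r\in[1/2,\gamma]$. There is a family $\mathcal G$ of nonnegative $E_0\times[K]$ matrices, with $\log|\mathcal G|\lesssim D$, that has the following property. For every load of type $r$ there are $g\in\mathcal G$ and a nonnegative $\mu\in\R^K$ such that the numbers $\hat\pi_{ek}=g_{ek}\mu_k$ satisfy
\begin{itemize}
\item[(a)] $\hat\pi_{ek}=0$ or $\hat\pi_{ek}\ge\pi_{ek}$, for all $e\in E_0$ and all $k$;
\item[(b)] $\sum_k\hat\pi_{ek}\le1+7\eta$, for all $e\in E_0$;
\item[(c)] $\pi_e(\{k:\hat\pi_{ek}>0\})\ge1-\eta$, for all $e\in U$.
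\end{itemize}
\end{lemma}

\begin{proof}
We construct $g$ and $\mu$ from the load, and then count the matrices that can arise. If $U$ is empty, take $g=0$.

\emph{Step 1: the edges of $U$ share their layers.} Partition $[K]$ into possibly empty sets $B_e$, $e\in U$, by assigning each $k$ to an edge of $U$ that maximizes $\pi_{ek}$. Setting $\bb$ to zero outside $B_e$ multiplies each $F_f$ by $\pi_f(B_e)^{2r}$. Lemma~\ref{sens} and \eqref{small} therefore give
\[
\theta\,\pi_e(B_e)^{2r}\le\tau\sum_f\pi_f(B_e)^{2r}F_f .
\]
The sets $B_e$ are disjoint and $2r\ge1$, so summing over $e$ yields $\sum_{e\in U}\pi_e(B_e)^{2r}\le\tau/\theta$. By H\"older's inequality and $|U|\le1/\theta$,
\begin{equation}\label{share}
\sum_k\max_{e\in U}\pi_{ek}=\sum_{e\in U}\pi_e(B_e)\le\tau^{1/(2r)}/\theta\le D .
\end{equation}

\emph{Step 2: choice of $\mu$.} Start from $U_0=\emptyset$ and $\mu=0$, and maintain $\mu_k=\max_{f\in U_0}\pi_{fk}$. As long as some $e\in U$ has $\pi_e(\{k:\pi_{ek}>2\mu_k\})>\eta$, add it to $U_0$. Each addition raises $\|\mu\|_1$ by at least $\eta/2$. By \eqref{share}, we end with $\|\mu\|_1\le D$ and $|U_0|\le2D/\eta$. Call $k$ \emph{good} for $e\in U$ if $0<\pi_{ek}\le2\mu_k$. The good layers have $\pi_e$-mass at least $1-\eta$.

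Let $J$ be the set of layers $k$ with $b_{fk}>0$ for some $f\in U_0$. The vector $\mu$ vanishes outside $J$. For $e\in E_0$ and $k\in J$, put
\[
y_{ek}=\min\{u_fb_{ek}/b_{fk}:f\in U_0,\ b_{fk}>0\},
\qquad\text{so that}\qquad\mu_ky_{ek}=\beta_kb_{ek}=u_e\pi_{ek}.
\]

\emph{Step 3: candidate rows.} Let $\rho_i=(1+\eta)^i\eta/D$ for $0\le i\le M$, where $M$ is least with $\rho_{M-1}\ge4$. Then $\rho_M\le5$ and $M\lesssim1$. For $u>0$, define $g^{e,u}\in\R^J$ by letting $g^{e,u}_k$ be the least $\rho_i\ge y_{ek}/u$, or $\rho_M$ if there is none.

As $u$ decreases from $\infty$ to $0$, the vector $g^{e,u}$ runs through an entrywise nondecreasing list $\mathcal L_e$ of at most $KM+1$ vectors. The first has all entries equal to $\rho_0$, and consecutive vectors differ by a factor at most $1+\eta$ in each entry. Since $g^{e,u}_k\le\rho_0+(1+\eta)y_{ek}/u$,
\begin{equation}\label{row}
\ip\mu{g^{e,u}}\le\eta+(1+\eta)u_e/u .
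\end{equation}

\emph{Step 4: rounding $\mu$.} Round each $\mu_k$, independently and without bias, to one of the two nearest multiples of a number $\kappa>0$. Call the result $\hat\mu$. For a fixed $q\in[0,5]^J$, Bernstein's inequality shows that
\begin{equation}\label{round}
|\ip{\hat\mu-\mu}q|\le\eta\max\{1,\ip\mu q\}
\end{equation}
fails with probability at most $2e^{-\eta^2/(15\kappa)}$. Taking $\kappa=\Lambda^{-C}$, we can fix $\hat\mu$ so that \eqref{round} holds for the all-ones vector and for every vector in every list. In particular, $\|\hat\mu\|_1\le2D$.

\emph{Step 5: choice of $g$.} For $e\in E_0$, let $q=g^{e,u}$ be the first vector of $\mathcal L_e$ with $\ip{\hat\mu}q\ge1+4\eta$. If there is none, row $e$ of $g$ is zero, and (a) and (b) are trivial. Otherwise, row $e$ is obtained from $q$ by replacing the entries equal to $\rho_M$ with zero, and it is zero outside $J$.

By \eqref{round} we have $\ip\mu q\ge1+2\eta$, so $u\le u_e$ by \eqref{row}. Each retained entry thus satisfies $q_k\mu_k\ge y_{ek}\mu_k/u\ge\pi_{ek}$. This proves (a).

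The first vector of $\mathcal L_e$ has inner product at most $2\eta$ with $\hat\mu$, so $q$ has a predecessor. Hence $\ip{\hat\mu}q\le(1+\eta)(1+4\eta)$. By \eqref{round}, $\ip\mu q\le(1+\eta)(1+4\eta)/(1-\eta)\le1+7\eta$. This proves (b).

For $e\in U$, consider $q'=g^{e,u_e/2}$. On a good layer we have $2y_{ek}/u_e=2\pi_{ek}/\mu_k\le4$, and so $2\pi_{ek}/\mu_k\le q'_k<\rho_M$. It follows that $\ip\mu{q'}\ge2(1-\eta)$ and $\ip{\hat\mu}{q'}\ge1+4\eta$. Thus $q$ exists and $q\le q'$ entrywise, so all the good layers are retained. This proves (c).

\emph{Step 6: counting.} The matrix $g$ is determined by $U_0$, $\hat\mu$ and the lists. There are at most $(m+1)^{2D/\eta}$ choices of $U_0$, and at most $(K+1)^{2D/\kappa}$ choices of $\hat\mu$. Given $U_0$, the lists are determined by the order, with ties, of the breakpoints $y_{ek}/\rho_i$. This order is in turn determined by that of the at most $m^2K(M+1)$ numbers $u_fb_{ek}/(b_{fk}\rho_i)$. Their pairwise differences are fixed linear forms in the variables $(u_f)_{f\in U_0}$. Now $R$ linear forms in $d$ variables have at most $(2R+1)^d$ sign patterns, and here $\log(2R+1)\lesssim1$ and $d\le2D/\eta$. Altogether, $\log|\mathcal G|\lesssim D$.
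\end{proof}

\subsection{A Small Family of Level Sets}

The vector $\mu$ was not counted in Lemma~\ref{dict}. The next argument treats all its values at once.

\begin{lemma}\label{level}
Fix a type of load and $\theta\in[\eta/m,\tau]$. There is a family $\mathcal T$ of subsets of $E_0$, with $\log|\mathcal T|\lesssim D$, such that every load $F$ of that type admits a $T\in\mathcal T$ with
\[
\{e\in E_0:F_e\ge\theta\}\subseteq T\subseteq\{e\in E_0:F_e\ge(1-C\eta)\theta\}.
\]
\end{lemma}

\begin{proof}
\emph{Maximum type.} For $W\subseteq E_0\times[K]$, averaging over signs gives a choice with $\|\sum_W\xi_{ek}\psi_{ek}\|^2\le\tau|W|$. By \eqref{maxtype} and Lemma~\ref{net}, the arrays $(\ip{\bar x}{\psi_{ek}})_{e,k}$ have an $\eta\sqrt\theta$-net of logarithmic size $\lesssim\tau/\theta\le D$. To each net point $z'$ associate the set $T=\{e:\max_k|z'_{ek}|\ge(1-\eta)\sqrt\theta\}$. These sets have the required property.

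\emph{Type $r$.} Fix $g\in\mathcal G$, and consider all the pairs of a load and a vector $\mu\ge0$ that satisfy (a) and (b). Split $\{k:\hat\pi_{ek}>0\}$ into sets $H_e$ and $H'_e$ as follows. If $r\le1$, then $H'_e$ is empty. If $r>1$, then $H_e=\{k:\hat\pi_{ek}\ge K^{-1/2}\}$. Put
\[
h_e=\sum_{k\in H_e}\hat\pi_{ek}^{1-r}\pi_{ek}^r,
\qquad
\ell_e=\sum_{k\in H'_e}\hat\pi_{ek}^{1-r/n}\pi_{ek}^{r/n}.
\]
By (a) and Bernoulli's inequality, each summand lies between $\hat\pi_{ek}-\gamma(\hat\pi_{ek}-\pi_{ek})$ and $\hat\pi_{ek}$. Hence
\begin{equation}\label{hl}
h_e+\ell_e\le1+7\eta\quad\text{always},\qquad
h_e+\ell_e\ge1-9\gamma\eta\quad\text{if (c) holds for }e .
\end{equation}
Let $\mathcal Z_1$ and $\mathcal Z_2$ be the sets of all the resulting vectors $(h_ez_e)_{e\in E_0}$ and $(\ell_e^nz_e)_{e\in E_0}$. Their entries are bounded by $2^n$. We verify the hypothesis of Lemma~\ref{net} for both sets.

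Fix $W\subseteq E_0$. Define $\phi^{fk},\chi^{f\kk}\in\R^W$ by
\[
\phi^{fk}_e=P_{ef}\,\hat\pi_{ek}^{1-r}\quad\text{if }k\in H_e,
\qquad
\chi^{f\kk}_e=P^\kk_{ef}\prod_{i=1}^n\hat\pi_{ek_i}^{1-r/n}\quad\text{if }\kk\in(H'_e)^n,
\]
all other entries being zero. For any signs $\xi$ on $W$, the identities \eqref{id} give
\begin{equation}\label{signed}
\sum_{e\in W}\xi_eh_ez_e=\sum_{f,k}z_f\pi_{fk}^r\ip\xi{\phi^{fk}},
\qquad
\sum_{e\in W}\xi_e\ell_e^nz_e=\sum_{f,\kk}z_f\pi_{f\kk}^{r/n}\ip\xi{\chi^{f\kk}}.
\end{equation}

Recall that $\hat\pi_{ek}=g_{ek}\mu_k$. The sets $\{e:k\in H_e\}$ and $\{e:k\in H'_e\}$ are obtained by splitting the positive entries of column $k$ of $g$ at a threshold, or are empty. So each has at most $m+1$ possible values. Apart from selecting these sets, $\mu$ only multiplies each of the vectors $\phi^{fk}$ and $\chi^{f\kk}$ by a scalar. As $\mu$ varies, all these vectors are therefore multiples of at most $(2N)^C$ fixed ones. By Hoeffding's inequality and a union bound, one choice of $\xi$ satisfies
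\[
|\ip\xi{\phi^{fk}}|\le\sigma_0\|\phi^{fk}\|,\qquad|\ip\xi{\chi^{f\kk}}|\le\sigma_0\|\chi^{f\kk}\|,\qquad\sigma_0=\sqrt{C\log2N},
\]
for all $f$, $k$, $\kk$ and $\mu$.

Let $\nu_f=\sum_{e\in W}P_{ef}^2$. By \eqref{small}, $\sum_f\nu_f=\sum_{e\in W}P_{ee}\le K^{1-\gamma}\tau|W|$. We claim that
\begin{equation}\label{inner}
\sum_k\pi_{fk}^r\|\phi^{fk}\|\le2K^{(\gamma-1)/2}\sqrt{\nu_f}.
\end{equation}
We may assume $\nu_f>0$. If $r>1$, the claim follows from $\|\phi^{fk}\|\le K^{(r-1)/2}\sqrt{\nu_f}$ and \eqref{mass}. If $1/2\le r\le1$, put $\bar\pi_{fk}=\nu_f^{-1}\sum_{e\in W}P_{ef}^2\hat\pi_{ek}$. Since $0\le2-2r\le1$, Jensen's inequality gives $\|\phi^{fk}\|\le\sqrt{\nu_f}\,\bar\pi_{fk}^{1-r}$. By (b) we have $\sum_k\bar\pi_{fk}\le2$, and H\"older's inequality proves \eqref{inner}.

By \eqref{inner} and Cauchy--Schwarz, the first sum in \eqref{signed} has absolute value at most $2\sigma_0\sqrt{\tau|W|}$. The second sum vanishes if $r\le1$. If $r>1$, then
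\[
\sum_{f,\kk}\|\chi^{f\kk}\|^2\le K^{r-n}\sum_{e\in W}\sum_\kk P^\kk_{ee}\le\tau|W|,
\]
so its absolute value is at most $\sigma_0\sqrt{\tau|W|}$, by Cauchy--Schwarz and \eqref{mass}.

Lemma~\ref{net} now gives $\eta^n\sqrt\theta$-nets of $\mathcal Z_1$ and $\mathcal Z_2$ of logarithmic size $\lesssim\tau/\theta\le D$. For each $g\in\mathcal G$ and each pair $z',z''$ of points of these two nets, include in $\mathcal T$ the set
\[
T=\big\{e\in E_0:\ |z'_e|/\sqrt\theta+(|z''_e|/\sqrt\theta)^{1/n}\ge1-11\gamma\eta\big\}.
\]
Then $\log|\mathcal T|\lesssim D$.

Given a load, take $g$ and $\mu$ from Lemma~\ref{dict}, and take net points approximating $(h_ez_e)_e$ and $(\ell_e^nz_e)_e$. With $\zeta=\sqrt{F_e/\theta}$, the expression tested in the definition of $T$ is within $2\eta$ of $h_e\zeta+\ell_e\zeta^{1/n}$. If $\zeta\ge1$, then (c) holds for $e$, and $e\in T$ by \eqref{hl}. If $\zeta<1$ and $e\in T$, then \eqref{hl} gives $(1+7\eta)\zeta^{1/n}\ge1-13\gamma\eta$, and so $F_e\ge(1-C\eta)\theta$.
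\end{proof}

\subsection{The Error of One Round}

\begin{lemma}\label{halve}
There is $C_1$, depending only on $\gamma$, such that the following holds if $\tau\le\Lambda^{-C_1}$. With probability at least $1-N^{-2}$, uniform random signs satisfy
\begin{equation}\label{disc}
\Big|\sum_{e\in E_0}\xi_e\,w_e(\alpha,\bb)(v_e^\top x)^2\Big|\le C\eta\;x^\top L(\alpha,\bb)x
\end{equation}
for all $\alpha\in[\alpha_0,\infty]$, all $\bb$ and all $x$.
\end{lemma}

\begin{proof}
Consider the maximum type and the types $r$ in a uniform grid of $[1/2,\gamma]$ with spacing at most $1/\Lambda$ and $\lesssim1$ points. Let $\theta_j=\tau(1+\eta)^{-j}$, and consider the indices $j\ge0$ with $\theta_j\ge\eta/m$. There are $\lesssim1$ pairs of a type and an index. For each pair take the family of Lemma~\ref{level}, discarding the sets with more than $2/\theta_j$ elements, which no load uses. By Hoeffding's inequality and a union bound, with probability at least $1-N^{-2}$ every remaining set $T$ at threshold $\theta_j$ satisfies
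\[
\Big|\sum_{e\in T}\xi_e\Big|\lesssim\Big(\frac{\tau^{1/(2\gamma)}}{\theta_j}\cdot\frac1{\theta_j}\Big)^{1/2}=\frac{\tau^{1/(4\gamma)}}{\theta_j}.
\]

Let $F$ be a load of one of these types, with associated sets $T_j$, and put $\widetilde F=\sum_j(\theta_j-\theta_{j+1})\mathbf 1_{T_j}$. Since $F_e\le\theta_0$ on $E_0$, telescoping gives
\[
\frac{F_e}{1+\eta}-\frac\eta m\le\widetilde F_e\le\frac{F_e}{1-C\eta}\qquad(e\in E_0).
\]
Thus $\sum_{E_0}|F_e-\widetilde F_e|\le C\eta$. Moreover, $|\sum_{E_0}\xi_e\widetilde F_e|\le\Lambda^C\tau^{1/(4\gamma)}$, which is at most $\eta$ if $C_1$ is large. Hence $|\sum_{E_0}\xi_eF_e|\le C\eta$. By homogeneity, \eqref{disc} holds for the exponents in the grid. It also holds with $w_e$ replaced on both sides by $\max_kc_ka_{ek}$, for every $c\ge0$, and this covers $\alpha=\infty$.

For any other exponent, put $c_k=\beta_k^{1/\alpha}$, so that $w_e=(\sum_k(c_ka_{ek})^\alpha)^{1/\alpha}$. If $\alpha\le1$, keep $c$ fixed and move $r=1/(2\alpha)$ to the nearest grid point. Each $w_e$ changes by a factor at most $K^{2/\Lambda}\le e^{2\eta}$, so \eqref{disc} follows with a larger constant.

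If $1<\alpha<\infty$, let $Z_1,\dots,Z_K$ be independent standard exponential variables. Then $\min_kZ_k/(c_ka_{ek})^\alpha$ is exponential with rate $w_e^\alpha$, and hence
\[
\mathbb E\max_k\,c_kZ_k^{-1/\alpha}a_{ek}=\Gamma(1-1/\alpha)\,w_e(\alpha,\bb).
\]
Averaging the inequality for the maximum, with coefficients $c_kZ_k^{-1/\alpha}$, gives \eqref{disc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Each round of Algorithm~1 deletes at least a quarter of the edges, so there are $O(\log2N)$ rounds. Take $\eta=c_0\eps/\log2N$, with $c_0>0$ small in terms of $\gamma$. Then $\Lambda\le(\eps^{-1}\log2N)^C$. For $C_0$ large, the condition for entering a round therefore implies $\tau\le\Lambda^{-C_1}$.

Inequality \eqref{disc} is unaffected by reversing all the signs. When it holds, the round changes every form $x^\top L(\alpha,\bb)x$ by a factor in $[1-C\eta,1+C\eta]$, with $C$ independent of $c_0$. There are at most $N^2/2$ rounds, so it holds in all of them with probability at least $1/2$. For $c_0$ small, the product of the factors lies in $[1-\eps,1+\eps]$.
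\end{proof}

\section{Proof of Theorems~\ref{lower} and~\ref{neg}}\label{appC}

\begin{lemma}\label{forced}
Let $L$ be the Laplacian of a graph with weighted degrees at most $2$, and consider $d$ edges of weight $1/d$ at one node. Let $\widetilde L$ be a Laplacian with $\|(I+\widetilde L)^{-1}-(I+L)^{-1}\|\le\eps$, where $d\eps^2\le1/5000$. Then the graph of $\widetilde L$ contains at least half of these edges.
\end{lemma}

\begin{proof}
We have $\|I+L\|\le5$ and $\eps\le1/10$. Hence $(I+\widetilde L)^{-1}\succeq I/10$, that is, $\|I+\widetilde L\|\le10$. The resolvent identity gives $\|\widetilde L-L\|\le50\eps$. If $\ell$ of the edges are missing, the row of $\widetilde L-L$ at that node has norm at least $\sqrt\ell/d$. Thus $\ell\le2500\eps^2d^2\le d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We first find nonempty sets $S_1,\dots,S_{M_0}\subseteq[K]$, with $M_0=\Omega_\alpha(K^\gamma)$, such that
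\begin{equation}\label{design}
\sum_{j\ne i}\Big(\frac{|S_i\cap S_j|}{|S_i|}\Big)^{1/\alpha}\le1\qquad\text{for every }i.
\end{equation}
Let $s=\lceil1/\alpha\rceil$. If $\alpha\ge1/2$ or $K<4s^2$, the $K$ singletons suffice. Otherwise, choose a prime $q\in[\sqrt K/2,\sqrt K]$, so that $q\ge s$, and identify $\mathbb F_q^2$ with a subset of $[K]$. The graphs of the $q^s$ polynomials of degree less than $s$ have $q$ points each, and any two share fewer than $s$ points. Any $M_0=\lfloor(q/s)^{1/\alpha}\rfloor$ of them satisfy \eqref{design}.

Now put
\[
N_0=\lfloor N/2\rfloor,\qquad M=\min\{M_0,N_0\},\qquad
d=\min\big\{\lfloor N_0/M\rfloor,\ \lfloor1/(5000\eps^2)\rfloor\big\}\ge1 .
\]
The complete bipartite graph with two sides of size $N_0$ splits into $N_0$ perfect matchings. Let $E_1,\dots,E_M$ be disjoint edge sets, each a union of $d$ of these matchings. Give the edges of $E_i$ weight $1/d$ in the layers of $S_i$, and weight zero in the other layers. This multiplex has $m=MdN_0=\Omega_\alpha(\min\{N^2,NK^\gamma/\eps^2\})$ edges.

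Let $\bb$ be uniform on $S_i$. The edges of $E_j$ then have aggregated weight $d^{-1}(|S_i\cap S_j|/|S_i|)^{1/\alpha}$. In particular, those of $E_i$ have weight $1/d$, and by \eqref{design} all the degrees are at most $2$. By Lemma~\ref{forced}, applied at every node of one side, a multiplex satisfying \eqref{res} for this $\bb$ and $\lambda=1$ contains at least half of $E_i$. Summing over $i$ gives at least $m/2$ edges. In the random case, it gives at least $m/4$ edges in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
Let $m=\binom N2$, and number the edges of the complete graph from $1$ to $m$. It suffices to find, for each edge $i$, a vector $\bb$ with $w_j\le w_i/N$ for all $j\ne i$. Indeed, for $\lambda=1/w_i$ the graph of $\lambda L$ then has degrees at most $2$, and Lemma~\ref{forced} with $d=1$ shows that edge $i$ must be present.

For the two-layer example, set
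\[
a_{j1}=N^{-(m+1-j)^2},\qquad a_{j2}=N^{-j^2}.
\]
Given $i$, let $\omega_1=i/(m+1)$ and $\omega_2=1-\omega_1$, and take $\beta_k$ proportional to $\omega_ka_{ik}^{-\alpha}$. Then $w_j/w_i$ is the mean of exponent $\alpha$, with weights $\omega$, of the ratios $a_{jk}/a_{ik}$. Since $\alpha\le0$, it is at most their weighted geometric mean:
\[
\frac{w_j}{w_i}\le\Big(\frac{a_{j1}}{a_{i1}}\Big)^{\omega_1}\Big(\frac{a_{j2}}{a_{i2}}\Big)^{\omega_2}=N^{-(j-i)^2}\le\frac1N\qquad(j\ne i).
\]

For the second example, the Gilbert--Varshamov bound gives $m$ binary words of length $h=O(\log N)$ at pairwise Hamming distance at least $h/4$. Index the layers by $[h]\times\{0,1\}$, and let $S_j$ be the graph of the $j$-th word. Set $a_{jk}=1$ for $k\in S_j$, and $a_{jk}=N^{-4}$ otherwise. If $\bb$ is uniform on $S_i$, then $w_i=1$, so $\lambda=1$. For $j\ne i$, comparison with the geometric mean gives $w_j\le N^{-4|S_i\setminus S_j|/h}\le1/N$.
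\end{proof}

\end{document}
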